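# The cost of sequential updating in the Bernstein sieve Cox model: covariate imbalance and a root-N barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COLSA method of Hu, Shi and Song fits a Cox model across clinical sites by passing an estimate and an information matrix from one site to the next. Its log baseline hazard is a polynomial of degree $p$. We ask when this procedure reproduces the pooled analysis of all $N$ subjects. The pooled polynomial fit remains efficient however large the degree, as long as the fit exists. The sequential fit does not. When covariates are imbalanced across sites, its log hazard ratio has a bias of order $p/N$ that depends on the order of the sites, and we give the bias explicitly. With $K$ identically distributed sites, the method is efficient up to degree $N^{1/2+1/(32K)}$, but beyond $N^{1/2+1/(2K)}$ its survival curve can collapse to zero. For $p=N^\nu$ with $1/3<\nu<1$, COLSA is efficient in every network exactly when $\nu<1/2$, and its survival curve is consistent in every network exactly when $\nu\le1/2$.

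*Keywords:* Bernstein polynomials; Covariate imbalance; Distributed inference; Renewable estimation.

## 1 Introduction

Multicenter survival studies often cannot place their patients in one database. Distributed versions of Cox regression work around this by exchanging sums over risk sets (Lu et al. 2015; Duan et al. 2020) or gradients of local partial likelihoods (Bayle et al. 2023; Hung and Yu 2025). Hu, Shi and Song (2024) proposed COLSA, which replaces the partial likelihood by a full likelihood with a Bernstein polynomial for the log baseline hazard. The sites are visited once each, using the renewable update of Luo and Song (2020). Wu et al. (2021) had used a related update with piecewise constant hazards.

Hu et al. assume identically distributed sites and allow degrees $p=o(N^\nu)$ with $0<\nu<1$. They find their estimates insensitive to the degree, and they present immunity to covariate imbalance as an advantage over meta-analysis. This raises a question: *for which degrees, and in which networks of sites, does the sequential fit agree with the pooled fit?*

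Existing theory does not answer it. Luo and Song prove agreement when the dimension is fixed. General sieve theory (Shen 1997) concerns the pooled likelihood, and the classical analysis of log-polynomial models by Barron and Sheu (1991) requires $p^3/N\to0$. Biases of order dimension over sample size are familiar in two-step estimation (Cattaneo et al. 2019). Here, however, such a bias starts to matter at $p\asymp\sqrt N$, just where polynomials that are bounded at the data cease to be bounded between the data (Coppersmith and Rivlin 1992; Adcock et al. 2019). An argument based on uniform consistency cannot cross this point.

We analyze both sides of it and find two costs of updating, neither of which affects the pooled fit. First, the quadratic approximation understates the exposure of earlier sites, which biases the hazard ratio when those sites have different covariates. Second, at high degree each update can multiply the fitted number of very early events by a factor of order $p^2/N$. The proof of the second effect uses the constrained equilibrium measure of Rakhmanov (1996), written as a mixture of arcsine laws in the manner of Buyarov and Rakhmanov (1999).

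Section 2 describes the estimators and Section 3 states their large-sample properties. Section 4 works out a two-site example, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem set-up

Site $k\in\{1,\dots,K\}$ holds $n_k$ records $(X_{ki},Y_{ki},\Delta_{ki})$, each consisting of covariates, an observed time and an event indicator. Follow-up ends at time 1. All sites share the hazard $\exp\{x^{\mathrm T}\beta_0+g_0(t)\}$, but their covariate and censoring distributions may differ. We write $\hat\beta_C$ for the partial likelihood estimator from the merged data.

Identify $\theta=(\beta,g)$ with the function $\theta(x,t)=x^{\mathrm T}\beta+g(t)$, and write $\mu s=\int s\,d\mu$. Define the event and exposure measures
$$D_k=\sum_i\Delta_{ki}\delta_{(X_{ki},Y_{ki})},\qquad R_k(dx,dt)=\sum_i\delta_{X_{ki}}(dx)\,1(Y_{ki}\ge t)\,dt .$$
The log-likelihood of site $k$ is $\ell_k(\theta)=D_k\theta-R_ke^\theta$. A bar denotes a cumulative sum, as in $\bar D_k=D_1+\dots+D_k$.

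### 2.2 The oracle estimator

Let $\mathcal P_p$ be the polynomials of degree at most $p$, which is the span of the Bernstein basis. The oracle estimator $(\hat\beta,\hat g)$ maximizes $\sum_k\ell_k$ over $\mathcal B\times\mathcal P_p$, where $\mathcal B$ is the parameter set for $\beta$. With $d$ events it exists whenever $p<2d$, since no nonzero nonnegative member of $\mathcal P_p$ then vanishes at every event time.

Hu et al. bound the Bernstein coefficients in their theory and drop the bound in computation. We study the estimators without that bound.

### 2.3 The incremental estimator

Given $\tilde\theta_j$, let $M_j=e^{\tilde\theta_j}R_j$ be the fitted event measure of site $j$. The sensitivity matrix sent by that site is the quadratic form $s\mapsto M_js^2$. COLSA takes $\tilde\theta_k=(\tilde\beta_k,\tilde g_k)$ to maximize
$$\ell_k(\theta)-\tfrac12\bar M_{k-1}(\theta-\tilde\theta_{k-1})^2\tag{1}$$
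over $\mathcal B\times\mathcal P_p$, with no penalty when $k=1$. Its estimating equation is
$$(D_k-M_k)s=\bar M_{k-1}[(\tilde\theta_k-\tilde\theta_{k-1})s].\tag{2}$$
Summing over sites gives
$$\bar D_ks=\sum_{j\le k}M_j[(1+\tilde\theta_k-\tilde\theta_j)s].\tag{3}$$
Both identities hold for all $s\in\mathcal P_p$. They also hold for $s=x$ when the regression estimates involved are interior to $\mathcal B$.

### 2.4 Survival curves

The incremental cumulative baseline hazard is $\tilde\Lambda_K(t)=\int_0^te^{\tilde g_K}$, and the survival curve is $\exp(-\tilde\Lambda_K)$. Define $\hat\Lambda$ and $\Lambda_0$ in the same way from $\hat g$ and $g_0$.

## 3 Large-sample Properties

A *network* is a collection of sites satisfying the following conditions.

**Assumption 1 (Regularity conditions).**

(a) $K$ is fixed and $n_k=\pi_kN$ with fixed $\pi_k>0$. Subjects are independent, and identically distributed within each site. Censoring is independent of the event time given $X$.

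(b) $X$ is bounded and has nonsingular covariance at site 1. The set $\mathcal B$ is compact and convex, with $\beta_0$ in its interior.

(c) $\Pr(Y=1\mid X)$ is bounded away from zero. Given $X$, the censoring time has a uniformly bounded density on $[0,1)$.

(d) $g_0$ is Lipschitz on $[0,1]$.

Let $f_k$ be $\pi_k$ times the subdensity of observed event times at site $k$, and let $e_k(t)=E_k(X\mid Y=t,\Delta=1)$. Put
$$F_k=\sum_{j\le k}f_j,\qquad e=\sum_k\frac{f_ke_k}{F_K},\qquad I=\sum_k\pi_kE_k\big[\Delta\{X-e(Y)\}^{\otimes2}\big].$$
These functions are Lipschitz, each $f_k$ is bounded away from zero, and $I$ is positive definite. We call an estimator of $\beta_0$ *efficient* if it equals $\hat\beta_C+o_P(N^{-1/2})$, so that its limit law is $\mathcal N(0,I^{-1})$. Throughout, $\gamma>0$ is an arbitrary fixed number.

**Theorem 1.** *Let $p\ge N^{1/3+\gamma}$. On the event $p<2d$, the oracle estimator $\hat\beta$ is efficient and $\hat\Lambda$ is uniformly consistent.*

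To describe the incremental estimator, let $d\omega=dt/\{\pi\sqrt{t(1-t)}\}$ be the arcsine law and define
$$b=\frac12\,I^{-1}\sum_{k=1}^K\int_0^1\frac{f_k}{F_k}\,(e_k-e)\,d\omega .\tag{4}$$

**Theorem 2.** *Let $N^{1/3+\gamma}\le p\le N^{1/2+1/(32K)}$. Then $\tilde\Lambda_K$ is uniformly consistent and*
$$\tilde\beta_K=\hat\beta_C+\frac pN\,b+o_P\big(\min\{p/N,\,N^{-1/2}\}\big).$$
*In particular, $\sqrt N(\tilde\beta_K-\beta_0)\to\mathcal N(cb,I^{-1})$ in distribution if $p/\sqrt N\to c<\infty$.*

For identically distributed sites $b=0$, and COLSA is efficient throughout this range. If $b\ne0$, it is efficient in this range exactly when $p=o(\sqrt N)$. The next result shows that the range must shrink with $K$.

**Theorem 3.** *Let $K\ge2$, and suppose $F_k(0)>2F_{k-1}(0)$ for $2\le k\le K-1$. If $N^{1/2+\gamma}\le p=o(N)$, there is $c>0$ such that, with probability tending to one,*
$$\tilde\Lambda_K(p^2/N^2)\ \ge\ \frac cN\Big(\frac{p^2}{N}\Big)^K .$$
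*Hence, if $p/N^{1/2+1/(2K)}\to\infty$, the estimated survival probability tends to zero at every $t>0$.*

The condition is empty for two sites. For identically distributed sites, it says that each intermediate site is larger than all its predecessors together.

## 4 A Two-site Example

Consider a treatment with no effect, so that $\beta_0=0$. The treatment indicator $X$ has mean $q_k\in(0,1)$ at site $k$, with $q_1\ne q_2$. Censoring is independent of $X$ and has the same law at both sites. With $\bar q=\pi_1q_1+\pi_2q_2$, formula (4) becomes
$$b=\frac{\pi_2^2\,(q_1-q_2)}{2\Pr(\Delta=1)\,\bar q(1-\bar q)} .$$
The treatment looks harmful if the site that uses it more goes first, and beneficial if that site goes second. In this example the error persists at all higher degrees $p=o(N)$.

**Theorem 4.** *In this example, let $p/\sqrt N\to\infty$ and $p=o(N)$. There is $c>0$ such that, with probability tending to one,*
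$$|\tilde\beta_2|\ge c\min\{1,\ p/N+p^4/N^3\}.$$
*Thus $\tilde\beta_2$ is not root-$N$ consistent, and it is inconsistent when $p\ge N^{3/4}$.*

**Corollary.** *Let $p=\lfloor N^\nu\rfloor$ with $1/3<\nu<1$.*

*(a) The oracle is efficient and has a consistent survival curve in every network.*

*(b) COLSA is efficient in every network if and only if $\nu<1/2$.*

*(c) The COLSA survival curve is consistent in every network if and only if $\nu\le1/2$. The same holds if only identically distributed sites are allowed.*

*Proof.* The positive statements follow from Theorems 1 and 2. The example gives the failure in (b), by Theorem 2 at $\nu=1/2$ and by Theorem 4 for larger $\nu$. For the failure in (c), apply Theorem 3 to $K>1/(2\nu-1)$ identically distributed sites with $\pi_k\propto3^k$. ∎

## 5 Discussion

Insensitivity to the degree is a genuine property of the pooled fit, but sequential updating preserves it in all networks only below $\sqrt N$. The degree should therefore be kept well below the square root of the number of events. The degrees 2 to 4 used by Hu et al. satisfy this, and our results cast no doubt on their numerical findings. The two-site formula also supports their advice to begin with the larger site.

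Several questions remain. For a fixed network of identically distributed sites satisfying the condition of Theorem 3, we locate the breakdown exponent only between $1/2+1/(32K)$ and $1/2+1/(2K)$. We do not know whether that condition is needed. We also do not treat a growing number of sites, or a version of the algorithm that enforces a coefficient bound.

## Appendix A: Preliminary results

Put $L=\log N$, $J=p^2/N$ and $T=L(L+J)$. Constants $c,C>0$ may depend on the network and change between lines. Inequalities between random quantities hold with probability tending to one. We drop the tildes from the incremental estimates. The substitution $t=\sin^2(\phi/2)$, $0\le\phi\le\pi$, identifies $\mathcal P_p$ with the cosine polynomials of degree at most $p$.

We use four standard consequences of Assumption 1.

* **(F1)** The event times, together with 0 and 1, are at least $N^{-3}$ apart.
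* **(F2)** For $l=0,1,2$, the averages $N^{-1}\sum_i1(Y_{ki}\ge t)X_{ki}^{\otimes l}e^{X_{ki}^{\mathrm T}\beta}$ differ from their means by $O_P(N^{-1/2})$, uniformly in $(\beta,t)$. The normalized differences are asymptotically equicontinuous. In particular, the time density of $M_k$ lies between $cNe^{g_k}$ and $CNe^{g_k}$.
* **(F3)** At least $cN$ subjects at site 1 have $Y=1$, and the empirical covariance of their covariates has eigenvalues at least $c$.
* **(F4)** Let $\bar X(\beta,t)$ be the pooled risk-set mean with weights $e^{X^{\mathrm T}\beta}$, and let $U=\bar D_K[x-\bar X(\beta_0,t)]$. Then $\hat\beta_C-\beta_0=(NI)^{-1}U+O_P(N^{-1})$. This is the expansion of Andersen and Gill (1982), with observed information $NI+O_P(\sqrt N)$ and third derivatives $O(N)$.

Let $\mathsf T_{2r}$ be the Chebyshev polynomial and define
$$P_{r,\delta}(s)=\frac{\mathsf T_{2r}\{\cos(s/2)/\cos(\delta/2)\}}{\mathsf T_{2r}\{1/\cos(\delta/2)\}} .$$
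This cosine polynomial has degree $r$, is bounded by 1 and equals 1 at zero. It satisfies $|P_{r,\delta}(s)|\le2e^{-r\delta}$ for $\delta\le|s|\le\pi$. Bernstein's derivative inequality gives $1-P_{r,\delta}(s)\le r^2s^2/2$.

**Lemma 1.** *If $p=o(N)$, every $h\in\mathcal P_p$ satisfies $\|h\|_\infty\le e^{CT}\max|h(Y_{1i})|$, where the maximum is over the events at site 1.*

*Proof.* Let $\ell=A(p/N+\sqrt{L/N})$ with $A$ large. By Chernoff's bound, every angular interval of length $\ell$ contains at least $cN\ell^2\ge m:=\lceil6p\ell\rceil$ events. Choose such an interval containing a maximizer of $|h|$, and interpolate $h$ algebraically in $\phi$ at $m$ of its events. The remainder is at most $\|h\|_\infty(p\ell)^m/m!\le\|h\|_\infty/2$. By (F1), each Lagrange basis function is at most $N^{3m}$. Finally, $m=O(L+J)$. ∎

Put $Q(u,v)=e^v\{1+(u-v)+(u-v)^2/2\}$. This is at least $e^v|1+u-v|$ and at least $e^v(u-v)^2/4$. Define the concave function
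$$\Psi_k(\theta)=\bar D_k\theta-R_ke^\theta-\sum_{j<k}R_jQ(\theta,\theta_j).$$
By (3), $g_k$ maximizes $\Psi_k(\beta_k,\cdot)$. If $\beta_1,\dots,\beta_{k-1}$ are interior, then (3) at stage $k-1$ shows that $\Psi_k$ differs from (1) by a constant.

**Lemma 2.** *If $p=o(N)$, then for each $k$,*
$$g_k\le CT,\qquad\|g_k\|_\infty\le e^{CT},\qquad M_k1+\bar D_k|g_k|+\sum_{j<k}M_j(\theta_k-\theta_j)^2\le N^C .$$

*Proof.* We use induction. For $j<k$ we have $M_j(1+g_j^2)\le C(N+T^2M_j1)$, so $\Psi_k(\beta_k,0)\ge-N^C$. Comparing this value with $\Psi_k(\theta_k)$ gives
$$\bar D_kg_k\ge M_k1+\tfrac14\sum_{j<k}M_j(\theta_k-\theta_j)^2-N^C.\tag{A1}$$
Let $G=\max g_k$. Then $G\ge-N^C$, and both $\bar D_k(G-g_k)$ and $\int e^{g_k}$ are at most $N^C(1+G_+)$.

Lemma 1 gives $0\le G-g_k\le S:=e^{CT}(1+G_+)$. By Markov's derivative inequality, $g_k\ge G-1$ on an interval of length $1/(2p^2S)$. Hence $e^G\le e^{CT}(1+G_+)^2$, so $G\le CT$. The remaining claims follow from these bounds and (A1). ∎

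The next lemma replaces the event times by a bounded density, even when they are tested against very large polynomials. Let $\xi=N^{1/3}T^2$ and $\xi_k=N^{1/3}T^{2k}$. In the range of Theorem 2, $\xi_K\le L^CN^{11/24}$, and $\xi_K\le L^CN^{1/3}$ if $p\le\sqrt N$. Therefore
$$\xi_K=o(p),\qquad\sqrt{p\xi_K}=o(\sqrt N).\tag{A2}$$

**Lemma 3.** *Fix $C_0$. In the range of Theorem 2 there are random $z_k\in\mathcal P_p$ and $m_k:[0,1]\to[0,2]$ such that:*

*(i) $\bar D_kh\le N\int hm_kF_k\,dt+O_P(\xi)$, uniformly over $h\in\mathcal P_p$ with $h\le C_0T$ and $\|h\|_\infty\le e^{C_0T}$;*

*(ii) $\|z_k\|_\infty\le1/L$ and $N\int\{(m_k-1-z_k)^2+|z_k|^3\}\,dt=O_P(\xi)$;*

*(iii) $N\int\varphi z_jz_k\,dt=p\int(\varphi/F_k)\,d\omega+O_P(\xi)$ for $j\le k$ and each fixed Lipschitz $\varphi$;*

*(iv) $N\int\varphi(m_k-1)F_k\,dt=O_P(\sqrt N)$ for each such $\varphi$.*

*Proof.* Take $r=\lfloor\xi\rfloor$, $\delta=AT/r$ and $\eta=AT\delta\asymp N^{-1/3}$, with $A$ large compared with $C_0$. Write $\phi_*=\min(\phi,\pi-\phi)$. The events at the first $k$ sites have angular intensity
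$$w_k(\phi)=\tfrac12NF_k(t)\sin\phi\asymp N\phi_* .$$
Let $\nu_k$ be their counting measure in the angle, minus $w_k\,d\phi$.

Define the kernels
$$\kappa_\pm(s)=\frac{P_{r,\delta}(s)}{2\pi}\sum_{|l|\le p\pm r}e^{ils}.$$
Convolution with $\kappa_+$ reproduces $\mathcal P_p$, because $P_{r,\delta}(s)h(\psi+s)$ has degree at most $p+r$ in $s$. The kernel $\kappa_-$ has degree $p$. Parseval's identity, the bound $\pi/|s|$ on the Dirichlet kernel, and $1-P_{r,\delta}^2\le\min(1,r^2s^2)$ give
$$\|\kappa_\pm\|_\infty\le Cp,\qquad\int\kappa_\pm^2=p/\pi+O(r),\qquad\int(\kappa_+-\kappa_-)^2\le Cr.\tag{A3}$$
Let $\kappa_\pm^\circ=\kappa_\pm1(|s|\le\delta)$. Truncation changes each kernel by at most $Cpe^{-AT}$.

With $\chi(\phi)=\min\{1,e^{(\phi_*-3\eta)/\delta}\}$, define
$$m_k(\phi)=\chi(\phi)+\frac1{w_k(\phi)}\int_{\psi_*\ge2\eta}\kappa_+^\circ(\phi-\psi)\chi(\psi)\,\nu_k(d\psi),$$
$$z_k(\phi)=\int_{\psi_*\ge2\eta}\frac{\kappa_-(\phi-\psi)+\kappa_-(\phi+\psi)}{w_k(\psi)}\,\nu_k(d\psi).$$
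Then $z_k\in\mathcal P_p$. Up to a uniform error $N^{-3}$ in $z_k$, its numerator may be replaced by $\kappa_-^\circ(\phi-\psi)$, and we do so in the estimates below.

Both integrals then vanish for $\phi_*<\eta$. Elsewhere, over the range of integration, $\chi(\psi)\le e\chi(\phi)$ and $w_k(\psi)/w_k(\phi)=1+O(\delta/\phi_*)$. Thus $z_k$ and $m_k/\chi-1$ are centered sums whose individual terms and total variances are at most $Cp/w_k\le CN^{-1/8}$. Bernstein's tail inequality on a grid of mesh $N^{-5}$ gives $|z_k|\le1/L$ and $|m_k-\chi|\le\chi/L$ everywhere. The grid suffices because the kernels are $Cp^2$-Lipschitz apart from negligible jumps. In particular, $0\le m_k\le2$.

*(i)* Since $\kappa_+$ reproduces $h$, and $\chi\le e^{-AT}$ for $\phi_*\le2\eta$,
$$\int hm_kw_k\,d\phi=\bar D_k[h\chi1(\phi_*\ge2\eta)]+O(1).$$
The rest of $\bar D_kh$ is at most $C_0T\,\bar D_k\{\phi_*\le3\eta\}=O_P(TN\eta^2)=O_P(\xi)$.

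*(ii)* The zone $\phi_*\le4\eta$ contributes $O(N\eta^2)$. Outside it, (A3) gives
$$E(m_k-1-z_k)^2\le C(r+p\delta^2/\phi_*^2)/w_k,$$
and Rosenthal's inequality gives $E|z_k|^3\le C(p/w_k)^{3/2}$. Integrating against $w_k\,d\phi$ yields $O(r+p\delta+p^{3/2}N^{-1/2})=O(\xi)$.

*(iii)* The same zone contributes $O(N\eta^2+p\eta)=O(\xi)$ to the two sides. Outside it,
$$Ez_jz_k=\frac{p/\pi+O(r+p\delta/\phi_*)}{w_k}+O(L^2/N).$$
Since $N\,dt/w_k=d\phi/F_k$ and $d\omega=d\phi/\pi$, the mean is as stated.

The integral over this outer region has the form $\iint\Gamma\,d\nu_j\,d\nu_k$. Here $|\Gamma(\psi,\psi')|\le Cp/w_k(\psi)$, and $\Gamma$ vanishes unless $|\psi-\psi'|\le2\delta$ and $\psi_*\ge2\eta$. Separating the terms that involve one subject from those that involve two bounds its variance by
$$C\int\Gamma(\psi,\psi)^2w_k+C\iint\Gamma^2w_kw_k\le C(p^2L/N+p^2\delta)=O(\xi^2).$$

*(iv)* By Jackson's theorem, choose $\varphi^*\in\mathcal P_p$ within $C/p$ of $\varphi$. Applying (i) to $\pm\varphi^*$ gives
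$$N\int\varphi^*(m_k-1)F_k=\nu_k\varphi^*+O_P(\xi)=O_P(\sqrt N).$$
By (ii) and (iii), $N\int|m_k-1|=O_P(\sqrt{Np})$, which controls the contribution of $\varphi-\varphi^*$. ∎

## Appendix B: Proofs of the theorems

### B.1 Proof of Theorem 2

Choose $g^*\in\mathcal P_p$ within $C/p$ of $g_0$. Put $\theta^*=(\beta_0,g^*)$, $R_j^*=e^{\theta^*}R_j$ and $\varepsilon=p^{-1}+N^{-1/2}$, so that $N\varepsilon^2=O(\xi)$. The time density of $R_j^*$ is $\alpha_j=Nf_j\{1+O_P(\varepsilon)\}$. Write
$$u_k=\theta_k-\theta^*=a_k^{\mathrm T}x+h_k(t),\qquad B_k=\{t:\max_{j\le k}|h_j(t)|>1\},$$
with $B_0=\emptyset$. Let $\rho(y)=\min(y^2,1)$ and $\tau(y)=e^y-1-y$.

**Step 1: control of the iterates.** We prove by induction that
$$N|a_k|^2+N\int\rho(h_k-z_k)\,dt+N|B_k|+\sum_{j\le k}R_j^*[Q(u_k,u_j)1_{B_k}]=O_P(\xi_k).\tag{A4}$$
The term $j=k$ in the sum is $M_k(B_k)$.

By induction the earlier estimates are interior, so $\Psi_k(\theta_k)\ge\Psi_k(\theta^*+z_k)$. Put $v=u_k-z_k$ and $m=m_kNF_k/\bar\alpha_k\in[0,3]$. Lemmas 2 and 3(i) apply to $h_k-z_k$. By (F2) and Lemma 3(iv), $\bar D_kx-\bar R_k^*[mx]=O_P(\sqrt N)$. Hence
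$$0\le R_k^*[mv-e^{u_k}+e^{z_k}]+\sum_{j<k}R_j^*[mv-Q(u_k,u_j)+Q(z_k,u_j)]+O_P(\xi+\sqrt N|a_k|).\tag{A5}$$
Let $B=B_{k-1}\cup\{|m-1|>1/10\}$. By Lemma 3(ii), $N|B|\le N|B_{k-1}|+O_P(\xi)$.

Off $B$, the first integrand in (A5) is
$$(m-e^{z_k})v-e^{z_k}\tau(v)\le C\{(m-1-z_k)^2+z_k^4\}-\tau(v)/4 .$$
There $u_j$ is bounded for $j<k$, so the $j$th integrand is
$$\{m-e^{u_j}(1+z_k-u_j)\}v-e^{u_j}v^2/2\le C\{(m-1-z_k)^2+z_k^4+u_j^4\}-cv^2 .$$
Also $u_j^4\le C\{|z_j|^3+|a_j|^2+\rho(h_j-z_j)\}$ off $B$. The positive terms therefore integrate to $O_P(\xi_k)$.

On $B$, Lemma 2 gives $Q(z_k,u_j)\le C+CT^2e^{u_j}$, and we have $M_j(B)\le M_j(B_j)+CN|B|$. So the terms $Q(z_k,u_j)$ and $e^{z_k}$ contribute $O_P(\xi_k)$. Since $mv\le C\{1+(h_k)_+\}$,
$$\bar R_k^*[mv1_B]\le CN|B|+\tfrac12M_k(B).$$

Substituting these bounds into (A5) gives
$$R_k^*[\tau(v)1_{B^c}]+\sum_{j<k}R_j^*[v^21_{B^c}]+\sum_{j\le k}R_j^*[Q(u_k,u_j)1_B]=O_P(\xi_k+\sqrt N|a_k|).\tag{A6}$$
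We have $\tau\ge c\rho$ and $\rho(y-y')\le2\rho(y)+2\rho(y')$. Apply this to pairs of the subjects in (F3), at each $t\notin B$. It shows that the left side of (A6) is at least $cN|a_k|^2$. Hence both $N|a_k|^2$ and that left side are $O_P(\xi_k)$.

Finally, $\rho(h_k-z_k)\le2\rho(v)+C|a_k|^2$. On $B_k\setminus B$ we have $|v|\ge1/2$, so $1+e^{u_k}\le C\tau(v)$ and $Q(u_k,u_j)\le Cv^2$ for $j<k$. This proves (A4).

It follows that $\int|e^{g_K}-e^{g_0}|\to0$ in probability, so $\tilde\Lambda_K$ is uniformly consistent.

**Step 2: expansion of the score.** Choose a vector $e^*$ of polynomials in $\mathcal P_p$ within $C/p$ of $e$. Apply (3) to $s=x-e^*(t)$:
$$\bar D_Ks=\sum_jR_j^*[s\,e^{u_j}(1+u_K-u_j)].$$
By (A4), the set $B_K$ contributes $O_P(\xi_K)$. Off $B_K$,
$$e^{u_j}(1+u_K-u_j)=1+u_K+(u_ju_K-u_j^2/2)+O(|u_j|^3+|u_K|^3).$$
The cubic remainder integrates to $O_P(\xi_K)$. We treat the other terms in turn, using $N\int_{B_K^c}h_j^2=O_P(p)$ and $\bar X(\beta_0,\cdot)-e^*=O_P(\varepsilon)$.

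For the constant term, note that $\bar X(\beta_0,\cdot)$ is predictable and that $\bar\alpha_K$ is the stochastic intensity of the events times $1+O(1/p)$. Lenglart's inequality gives
$$(\bar D_K-\bar R_K^*)s=U+O_P(\sqrt N\varepsilon+N\varepsilon/p)=U+O_P(\xi).$$

The linear term is
$$\{NI+O_P(N\varepsilon+\xi_K)\}a_K+O_P(\varepsilon\sqrt{Np})=NIa_K+O_P(\xi_K).$$

In the quadratic term, replacing each $u_j$ by $z_j$ costs $O_P(\sqrt{p\xi_K})$ by Cauchy–Schwarz. Up to an error of this order, Lemma 3(iii) turns the term into
$$p\sum_j\int f_j(e_j-e)\Big(\frac1{F_K}-\frac1{2F_j}\Big)d\omega=-pIb,$$
where we used $\sum_jf_j(e_j-e)=0$.

Thus $NIa_K=U+pIb+O_P(\sqrt{p\xi_K})$. The theorem follows from (F4) and (A2). ∎

### B.2 Proof of Theorem 1

The preceding proof also applies when a site is the union of a fixed number of independent samples. Apply it to the merged data, for which $K=1$ and $b=0$. This settles $p\le N^{17/32}$.

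For larger $p$, let $S(\beta,t)=\sum_{k,i}1(Y_{ki}\ge t)e^{X_{ki}^{\mathrm T}\beta}$ and $\mu(dt)=S(\hat\beta,t)e^{\hat g(t)}dt$. The score equations say that $\mu$ and $\bar D_K$ agree on $\mathcal P_p$. Both have mass $d$.

By the first-order condition, $\hat\beta$ maximizes $\bar D_K[x^{\mathrm T}\beta]-\mu\log S(\beta,\cdot)$ over $\mathcal B$. By (F3), this function is strongly concave with modulus $cN$. Its gradient at $\hat\beta_C$ is $(\bar D_K-\mu)\bar X(\hat\beta_C,\cdot)$.

By (F2) and Jackson's theorem, $\bar X(\hat\beta_C,\cdot)$ is uniformly within $C/p+o_P(N^{-1/2})$ of a polynomial of degree $p$. The gradient is therefore $o_P(\sqrt N)$, which proves efficiency.

Every fixed moment of $\mu/N$ converges to that of $F_K\,dt$, so $\mu/N$ converges weakly in probability. Since $\hat\Lambda(t)=\int_0^td\mu/S(\hat\beta,\cdot)$, uniform consistency follows from (F2). ∎

### B.3 Proof of Theorem 3

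Here $J\ge N^{2\gamma}$. The symbol $\mathcal L$ denotes quantities bounded by a power of $L$, so that $\mathcal L=o(J)$. Fix a small $\epsilon>0$. We show that near zero the fitted measures sit on narrow spikes, whose log heights drop by order $J$ at each update.

**Step 1: an equilibrium measure.** Fix $\lambda,\lambda'>0$ and $l\in\{\lfloor p/2\rfloor,\lfloor p/2\rfloor+1\}$. Let $\omega_s$ be the arcsine law on
$$I_s=\Big[\Big(\frac s{2\lambda N}\Big)^2,\ 1-\Big(\frac s{2\lambda'N}\Big)^2\Big],$$
and put $\sigma=\int_0^l\omega_s\,ds$. Call $[0,1]\setminus I_l$ the *edge*. By direct integration, the density of $\sigma$ at $t\le1/2$ is
$$\frac{1+o(1)}{\sqrt{1-t}}\cdot\frac{2\lambda N}\pi\arcsin\min\Big\{1,\frac l{2\lambda N\sqrt t}\Big\}.\tag{A7}$$
A symmetric formula with $\lambda'$ holds for $t\ge1/2$.

The formula for the potential of an arcsine law gives $\int\log|t-y|\,\sigma(dy)=U_0+W(t)$, where $U_0$ is constant and
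$$W(t)=2\int_0^l\operatorname{arsinh}\sqrt{\frac{\operatorname{dist}(t,I_s)}{|I_s|}}\,ds=\{2+o(1)\}\int_0^l\sqrt{\operatorname{dist}(t,I_s)}\,ds.\tag{A8}$$
The function $W$ vanishes off the edge and decreases on $[0,1/2]$. Evaluation and differentiation give
$$W(0)=\{1+o(1)\}\frac J{8\lambda},\qquad|W'(t)|\le\frac{Cp}{\sqrt{t(1-t)}}.\tag{A9}$$

Divide $[0,1]$ into intervals, called cells, of integer $\sigma$-mass between $L^A$ and $3L^A$, with $A\ge2$ fixed. By (A7) and (A9), $W\le\mathcal L$ on every cell not contained in the edge.

Call a set $Z$ *adapted* if its number of points in each cell equals the mass of that cell, and $Z\cup\{0,1\}$ is $N^{-3}$-separated. Then $\Omega_Z(t)=e^{-U_0}\prod_{z\in Z}(t-z)$ satisfies
$$|\Omega_Z(t)|=\operatorname{dist}(t,Z)\,e^{W(t)+O(\mathcal L)}.\tag{A10}$$
Indeed, $y\mapsto\log\max(|t-y|,N^{-4})$ has variation $O(L)$, while the distribution functions of $Z$ and $\sigma$ differ by at most $3L^A$. The truncation changes the $\sigma$-integral by $o(1)$ and affects at most one point of $Z$.

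**Step 2: upper bound on the heights.** Take $\lambda$ slightly below $F_k(0)$, $\lambda'<F_k(1)$ and $l=\lfloor p/2\rfloor+1$. By (A7), $\sigma\le(1-c)NF_k$. Chernoff's bound then provides an adapted set $Z$ of event times from the first $k$ sites.

By Lukács's theorem (Szegő 1975, Theorem 1.21.1), the nonnegative polynomial $\max g_k-g_k$ is a sum of two terms $wV^2$, with $w\in\{1,t,1-t,t(1-t)\}$ and $\deg V\le p/2$. Lemma 2 and (F1) give $|V|\le N^C$ on $Z$. By (A10), $|\Omega_Z'|\ge e^{-\mathcal L}$ on $Z$, so Lagrange interpolation gives $|V|\le e^{W+\mathcal L}$.

Markov's derivative inequality now gives $|g_k''|\le H^2$ on $[0,1/2]$, where $H=e^{W(0)+\mathcal L}$. Jensen's inequality on $[t-1/H,t+1/H]$ yields $g_k(t)\le1+\log(H\int e^{g_k})$. By Lemma 2 and (A9),
$$g_k\le\frac J{8F_k(0)}+\epsilon J\qquad\text{on }[N^{-4},1/4].\tag{A11}$$

**Step 3: lower bound on the heights.** For $k\le K-1$, take
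$$\lambda_k=F_k(0)+k\epsilon,\qquad\lambda_k'=3^kF_K(1),\qquad l=\lfloor p/2\rfloor,\qquad A=2k,$$
and call the resulting function $W_k$. For small $\epsilon$ and $k\ge2$, the hypothesis gives $\lambda_k>2\lambda_{k-1}$. Hence $2W_k\le W_{k-1}$ by (A8). The $k$th edge also lies within the union of the cells contained in the previous edge.

We construct adapted sets recursively, starting from $Z_0=\emptyset$. In each cell contained in the $k$th edge, let $Z_k$ include all points of $Z_{k-1}$ and all events of site $k$. There is room for these points by (A7) and Chernoff's bound, because the parameters at the two ends increase by more than $f_k(0)$ and $f_k(1)$. Fill the remaining places with points at least $N^{-3}$ from the endpoints, all events and all points already chosen.

Put $V_k=\Omega_{Z_k}^2\in\mathcal P_p$. Each event from the first $k$ sites either belongs to $Z_k$ or has $W_k\le\mathcal L$. Thus $\bar D_kV_k\le e^{\mathcal L}$. Moreover, for $k\ge2$,
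$$V_k^2\le e^{\mathcal L}(1+V_{k-1}).\tag{A12}$$
This is immediate where $W_k\le\mathcal L$. At any other $t$, a point of $Z_{k-1}$ within $N^{-4}$ of $t$ also belongs to $Z_k$. Hence $\operatorname{dist}(t,Z_k)\le N^4\operatorname{dist}(t,Z_{k-1})$, and (A12) follows from (A10) and $2W_k\le W_{k-1}$.

By (3), Lemma 2 and Cauchy–Schwarz,
$$\bar M_kV_k\le\bar D_kV_k+N^C(\bar M_{k-1}V_k^2)^{1/2}.$$
Induction with (A12) gives $\bar M_kV_k\le e^{\mathcal L}$.

Let $t_*=\epsilon^2p^2/N^2$. By (A9), $W_k\ge w:=J/\{8F_k(0)\}-C\epsilon J$ on $[0,t_*]$, with $C$ independent of $\epsilon$. By Markov's inequality and (A10), all but $e^{-L^2}$ of the $M_k$-mass in $[0,t_*]$ lies within $e^{-w+\mathcal L}$ of $Z_k$.

This neighborhood avoids $[0,N^{-4}]$. Its part where $g_k\le w-\epsilon J$ has $M_k$-mass at most $e^{\mathcal L-\epsilon J}$. Therefore, outside a set of $M_k$-mass $2e^{-L^2}$, every $t\le t_*$ satisfies
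$$t\ge N^{-4},\qquad g_k(t)\ge\frac J{8F_k(0)}-C\epsilon J.\tag{A13}$$

**Step 4: amplification.** Let $\phi_0\asymp p/N$ be the angle corresponding to $t_*$. Convolve $1(|\phi|\le\phi_0/2)$ with $P^2/\int P^2$, where $P=P_{\lfloor p/2\rfloor,\phi_0/4}$ and $\int P^2\ge c/p$. The result $v\in\mathcal P_p$ takes values in $[0,1]$. It is at least $1/2$ for $\phi\le\phi_0/4$, and at most $e^{-L^2}$ for $t\ge t_*$. Consequently $M_1v=D_1v\ge cJ$.

Identity (3) gives
$$M_kv=\bar D_kv+\sum_{j<k}M_j[(\theta_j-\theta_k-1)v].$$
Since $F_j(0)<F_k(0)$, (A11) and (A13) imply, for small $\epsilon$, that $\theta_j-\theta_k-1\ge cJ$ on $[0,t_*]$ outside the exceptional set for $M_j$. By Lemma 2 and Cauchy–Schwarz, that set and the interval $(t_*,1]$ contribute $o(1)$. Hence
$$M_kv\ge cJ\,M_{k-1}v-1.\tag{A14}$$
Iterating gives $M_Kv\ge cJ^K$. Finally, $M_Kv\le CN\tilde\Lambda_K(t_*)+1$, which proves the theorem. ∎

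### B.4 Proof of Theorem 4

We work on the event $|\beta_2|\le\epsilon_0$ for a small constant $\epsilon_0$, since there is nothing to prove otherwise. On this event $\beta_2$ is interior. Theorem 1, applied to site 1, gives $\beta_1=O_P(N^{-1/2})$.

Choose $\zeta_N$ with $N^{-1/2}\ll\zeta_N\ll p/N$. Put $\zeta=|\beta_2|+\zeta_N$, $h=g_2-g_1$ and $\varrho=\pi_2/\pi_1$. Let $\mu_k$ be the time marginal of $M_k$, and let $d_k$ be the number of events at site $k$.

By (F2), $\mu_2=\varrho e^h\mu_1\{1+O(\zeta)\}$, and the conditional mean of $x$ given $t$ under $M_k$ is $q_k+O(\zeta)$. For $s\in\mathcal P_p$ with $|s|\le1$, equation (2) reads
$$D_1s=\mu_1s,\qquad D_2s-\mu_2s=\mu_1[hs]+O(N\zeta).\tag{A15}$$
Taking $s=1$ gives $\mu_1|h|\le2\mu_1e^h+|\mu_1h|\le C(N+\mu_21)$. Taking $s=x-q_1$ in (2) then gives
$$(q_2-q_1)(d_2-\mu_21)=O(\zeta)(N+\mu_21).$$

For small $\epsilon_0$ it follows that $\mu_21=d_2+O(N\zeta)$. Hence $\mu_1h=O(N\zeta)$ and $\mu_1e^h=d_1+O(N\zeta)$. Since $\mu_11=d_1$,
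$$\mu_1\tau(h)\le CN\zeta.\tag{A16}$$
Now $|h|+|e^h-1|\le C\{\tau(h)^{1/2}+\tau(h)\}$. So (A15) and (A16) give
$$|(D_2-\varrho D_1)s|\le CN\sqrt\zeta\qquad\text{for all }s\in\mathcal P_p\text{ with }|s|\le1.\tag{A17}$$

Divide $[0,\pi]$ into $p$ equal intervals. Let $v_1,\dots,v_p$ be the Fejér means of order $p$ of their evenly extended indicators. These nonnegative polynomials sum to 1, and each is at least $c$ on its own interval.

Put $Z_l=(D_2-\varrho D_1)v_l$. For intervals in the middle third, $Z_l$ has mean zero, variance of order $N/p$ and fourth moment $O(N^2/p^2)$. Hence $E|Z_l|\ge c\sqrt{N/p}$. Changing one subject changes $\sum_l|Z_l|$ by at most $C$, so this sum has variance $O(N)$ by the Efron–Stein inequality. It is therefore at least $c\sqrt{Np}$. Taking $s=\sum_l\operatorname{sign}(Z_l)v_l$ in (A17) gives $\zeta\ge cp/N$.

The term $p^4/N^3$ matters only when $p\ge N^{2/3}$. In that case take $v$ from Step 4 of Section B.3. Since $e^h\le2\tau(h)+C$, we have $M_2v\le C\mu_1\tau(h)+CM_1v$. Together with (A14) and $M_1v\ge cJ$, this gives $\mu_1\tau(h)\ge cJ^2$. By (A16), $\zeta\ge cp^4/N^3$.

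Since $\zeta_N=o(p/N)$, both lower bounds also hold for $|\beta_2|$. ∎
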